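# One Losing Bid: Ex Post Guarantees and Equilibrium Payments in Large Minimum-Revenue Core-Selecting Auctions

Claude

*Autonomous unpublished manuscript*

We study how much a bidder needs to know to bid well in a minimum-revenue core-selecting auction that accepts arbitrary package bids. Suppose she reports truthfully and adds one losing bid on the bundle of all items. If that bid misses the winning total by a fraction $\lambda\le 1$ of her rivals' total discount, she recovers at least a fraction $1-\lambda$ of the gap between her truthful and perfect-information payoffs. This holds for all valuations, all rivals' bids, and every minimum-revenue rule, and in the worst case no deterministic bid does better. For a sufficiently small bidder, a wide range of such bids is exactly optimal. We then study equilibrium. With $n$ bidders who have independent types, bounded values, and bounded bids on proper bundles, equilibrium payments lie within expected total distance $O(\sqrt{n\log n})$ of either the VCG payments or the winning bids. In a union of independent local-local-global markets with uniform values, truthful package bidders, and a two-bid language on finite grids, equilibria exist and all converge to the pay-as-bid equilibrium.

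*Key words:* market design, core-selecting auctions, robust optimization, large markets

## 1. Introduction

Minimum-revenue core-selecting auctions, which include the nearest-VCG rule used in spectrum sales, are not incentive compatible. A bidder who knows her rivals' bids can lower her payment to the VCG payment. One might hope that this matters little in a large market, since her VCG payment depends on exactly which combinations of rival bids she displaces, and shading too far costs her the bundle.

Nguyen, Pekeč, and Xu (henceforth NPX) ask whether a small bidder with little information can nevertheless improve on truthful reporting. They propose shading the bid on the target bundle and inflating the bid on the *global bundle* of all items. They prove that this policy maximizes the worst-case payoff of single-minded and certain double-minded bidders. They also show that it dominates truthful bidding in a three-bidder market and performs well in simulations. They consider a general guarantee relative to expected-payoff maximization unlikely.

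Our main message is that the inflated bid alone can replace nearly all information about rivals, and that its availability changes the equilibrium of the auction. Call the difference between a winner's bid and her payment her *discount*. We establish three results.

First, a losing global bid gives an ex post guarantee relative to the perfect-information optimum (Theorem 1). The guarantee depends on the margin by which the bid loses, divided by the rivals' total discount. In a large market the margin can be of order $\sqrt{n\log n}$ while the discount is of order $n$. Moreover, suppose that the bidder's values are at most $\bar v$ and that truthful bidding yields revenue $R$ with $k$ winners. Then *every* losing global bid of at least $R+k\bar v$ earns exactly the perfect-information payoff.

Second, the required information can be a single number. If rivals' bids are independent and bounded, one independent past observation of their winning total suffices to choose the bid (Theorem 2). With high probability the bidder then earns a fraction $1-O(\sqrt{\log n/n})$ of the optimum whenever her rivals' total discount is linear in $n$.

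Third, this deviation restricts equilibrium. Minimum-revenue pricing is meant to charge more than VCG where the core requires it, while still leaving discounts to the winners. Suppose that types are independent, values are bounded, and bids on bundles other than the global bundle are bounded. Then, with high probability in a large market, it cannot do both on a scale proportional to the market (Theorem 3). We resolve this alternative in a union of independent local-local-global markets with uniform values (Theorem 4). There, package bidders are truthful, and each local bidder chooses from finite grids a global bid and a bid on her item not exceeding her value. All equilibria approach pay-as-bid. Local bidders bid half as much, and win half as often, as when the markets are cleared separately by the nearest-VCG rule.

Section 2 introduces the model. Section 3 analyzes a single bidder and Section 4 analyzes equilibrium. Section 5 concludes. Proofs are in Appendix A.

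### 1.1. Related literature

**Core-selecting auctions.** Day and Raghavan (2007) and Day and Milgrom (2008) motivate minimum-revenue pricing by the fact that it minimizes the sum of bidders' perfect-information gains from deviating. Day and Cramton (2012) develop the nearest-VCG rule. Goeree and Lien (2016) and Ausubel and Baranov (2020) compute equilibria in small local-global markets. We identify when those perfect-information gains are available with almost no information, and we bound equilibrium payments without assuming any structure on valuations beyond boundedness.

**Bids on unwanted packages.** Beck and Ott (2013) observed that overbidding on a losing package can lower a bidder's payment, and constructed equilibria with overbidding. Bosshard and Seuken (2021) show that bids on unwanted goods are necessary in equilibrium in a class of local-local-global instances. They also show that a best response can require exponentially many bids. Theorem 1 gives a condition under which one additional bid is enough. Janssen and Karamychev (2016) explain price-driving bids in clock auctions by a preference for raising rivals' costs. Our bidders care only about their own payoffs.

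**Robust bidding and large markets.** The closest work is NPX, whose policy we take as our starting point. We extend it to arbitrary valuations using the profit-target bids of Bernheim and Whinston (1986) and Day and Milgrom (2008). Our contributions are the ex post guarantee, its optimality, and its equilibrium consequences. Kasberger and Schlag (2024) study bidding under a worst-case loss criterion in first-price auctions. Azevedo and Budish (2019) study mechanisms in which gains from misreporting vanish as markets thicken. We allow the variety of items to grow with the number of bidders, and size then makes misreporting easier.

## 2. Model

A set $M$ of items is sold to bidders $N=\{1,\dots,n\}$, where $n\ge2$. Valuations $v_j$ and XOR bids $b_j$ are arbitrary non-negative functions on bundles that vanish on the empty bundle. Payoffs are quasi-linear. For $B\subseteq N$, let $w_b(B)$ be the largest total bid over allocations to $B$, and write
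$$W=w_b(N),\qquad W_{-j}=w_b(N\setminus j).$$
The auctioneer chooses an allocation $(S_j)$ attaining $W$, breaking ties by a fixed order on allocations. We write $x^+=\max(x,0)$ and $d(C)=\sum_{j\in C}d_j$, and let $e_1$ be the first unit vector.

**Minimum-revenue core-selecting auctions.** If bidder $j$ pays $p_j$, her discount is $d_j=b_j(S_j)-p_j$. In terms of discounts, the core is
$$\mathcal C(b)=\{d\in\mathbb R^n_+ : d(C)\le W-w_b(N\setminus C)\ \text{ for all } C\subseteq N\}.\tag{1}$$
This set is convex and is closed under lowering coordinates toward zero. Revenue is $R=W-d(N)$, so the constraints can also be written as
$$w_b(B)-d(B)\le R\quad\text{for all } B\subseteq N.\tag{2}$$
A *minimum-revenue core-selecting* (MRC) auction selects a maximizer of $d(N)$ over $\mathcal C(b)$. The choice among maximizers may depend on the bids in any measurable way. The nearest-VCG rule is one example.

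The VCG discount of bidder $j$ is $W-W_{-j}$, and (1) gives $0\le d_j\le W-W_{-j}\le b_j(S_j)$. We call
$$\sigma_j=W-W_{-j}-d_j$$
her *surcharge*. It is the amount that she pays above her VCG payment.

**Perfect-information benchmark.** If bidder 1 wins $S_1$, she pays at least $W_{-1}-\sum_{j\ne1}b_j(S_j)$. Hence no bid earns her more than
$$\pi_1^{VCG}=w_{v_1,b_{-1}}(N)-W_{-1}.$$
With perfect information she can approach this payoff (Day and Milgrom 2008). The *regret* of a bid is $\pi_1^{VCG}$ minus its payoff. In particular, the regret of truthful bidding is $\sigma_1$.

## 3. Bidding Policies with One Losing Bid

In this section, $W$, $R$, $d$, and $\sigma_1$ refer to the outcome when bidder 1 bids truthfully against $b_{-1}$. Define
$$\Delta_{-1}=\sum_{j\ne1}d_j,\qquad D=\sum_{j\ne1}(d_j-\sigma_1)^+.$$
For a profit target $t\ge0$ and a number $y$, consider the policy
$$b_1^{t,y}(S)=\begin{cases}(v_1(S)-t)^+, & S\ne M,\\ (\max\{v_1(M),y\}-t)^+, & S=M.\end{cases}\tag{3}$$
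When $t=0$, this is truthful bidding with the global bid raised to $y$.

### 3.1. The ex post guarantee

**Theorem 1.** *Fix any MRC auction, valuation $v_1$, and rivals' bids $b_{-1}$. Let $y<W$, and let $t=0$ or $0<t<\pi_1^{VCG}$. Then $b_1^{t,y}$ earns at least $t$, and the following hold.*

*(a) If $W-y\le\Delta_{-1}$, its regret is at most $\dfrac{W-y}{\Delta_{-1}}\,\sigma_1$.*

*(b) If $W-y\le D$, its regret is zero. In particular, its regret is zero if $y\ge R+k\bar v$, where $\bar v=\max_S v_1(S)$ and $k$ is the number of winners under truthful bidding.*

*(c) The seller's revenue is at least $y-\pi_1^{VCG}$.*

The global bid caps the rivals' total discount at $W-y$ and places no cap on bidder 1's discount. Once the rivals' cap is reached, the only way to reduce revenue further is to charge bidder 1 less. She does not need to know which rivals share a core constraint with her, because revenue minimization moves the remaining discounts away from those rivals.

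The theorem applies directly to the uncertainty sets of NPX. For a nonempty set $U_{-1}$ of rivals' bids, let $\underline W$ and $\underline\pi$ be the infima of $W$ and $\pi_1^{VCG}$ over $U_{-1}$. Let $\pi_1^{TR}=d_1$ be the truthful payoff.

**Corollary 1.** *Let $y<\underline W$, and let $t=0$ or $0<t<\underline\pi$. Suppose that $W-y\le\lambda\Delta_{-1}$ throughout $U_{-1}$, where $\lambda\le1$. Then, for every $b_{-1}\in U_{-1}$, policy (3) earns at least*
$$\max\{t,\ \lambda\pi_1^{TR}+(1-\lambda)\pi_1^{VCG}\}.$$

Under this condition, one policy has three properties. It does at least as well as truthful bidding for every realization. It earns at least a fraction $1-\lambda$ of the optimal expected payoff under every distribution on $U_{-1}$. Finally, as $t\uparrow\underline\pi$, its worst-case payoff approaches the upper bound $\underline\pi$.

**Remark 1.** For a single-minded bidder with $\underline\pi>0$, the limit of (3) as $(t,y)\to(\underline\pi,\underline W)$ is the policy in Proposition 5 of NPX.

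### 3.2. Optimality of the guarantee

We next show that the bound in Theorem 1(a) cannot be improved by using more bids, and that bids below value cannot replace the inflated bid.

**Star structure.** There are items $0,1,\dots,k$, where $k\ge2$. Bidder 1 has value 1 for any bundle containing item 0, and value zero otherwise. For each item $\ell\ge1$, a local rival bids $z$ on $\{\ell\}$. One further rival bids $g$ on each pair $\{0,\ell\}$. All other rival bids are zero.

**Proposition 1.** *Consider the star structure in any MRC auction.*

*(a) Let $0<\theta\le1/2$ and $U_{-1}=\{g=1+\theta,\ 1\le z\le1+\theta\}$. As $y\uparrow\underline W$, the largest value on $U_{-1}$ of the bound in Theorem 1(a) tends to $\theta$. Every deterministic bid has regret at least $\theta$ at some point of $U_{-1}$.*

*(b) Let $U_{-1}=\{z=2,\ 2\le g\le5/2\}$. As $y\uparrow\underline W$, the worst-case regret of $b_1^{0,y}$ tends to zero. Every deterministic bid with $b_1\le v_1$ has regret at least $1/2$ at some point of $U_{-1}$.*

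### 3.3. Bidding from a single observation

When rivals' bids are independent, the winning total is predictable even if bidder 1's own VCG payment is not.

**Theorem 2.** *Suppose that bids are independent across rivals and at most $L$, and that $v_1\le L$. Bidder 1 observes one independent copy $W'$ of $W_{-1}$ and submits $b_1^{0,y}$ with $y=W'-L\sqrt{3n\ln n}$. Let $\omega=L(1+2\sqrt{3n\ln n})$. In any MRC auction, with probability at least $1-2n^{-3}$, both of the following hold:*

*(a) her regret is at most $\min\{1,\omega/\Delta_{-1}\}\,\pi_1^{VCG}$;*

*(b) her regret is zero if $D\ge\omega$.*

*The remaining event contributes at most $4L/n^2$ to her expected regret.*

The policy requires no estimate of a distribution and no solution of a winner determination problem.

**Regional structure.** There are $K\ge2$ regions, each a local-local-global market with two items. Region $k$ has two *local* bidders, denoted $i$ and $i'$, who each want a different item and have values uniform on $[0,1]$. It also has a *regional* bidder whose value $c_k$ for the pair is uniform on $[0,2]$. All values are independent. All $2K$ items are sold in one auction. Ties favor allocations in which each region goes either to its two local bidders or to its regional bidder.

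**Example 1.** Let bidder 1 be a local bidder facing truthful rivals under the nearest-VCG rule. Table 1 reports her expected payoff (see Appendix A.4). A larger market does not improve the first two policies, but it makes the third asymptotically optimal. Her own gain is bounded, while her one additional bid raises her rivals' total payment by an amount of order $K$ with high probability. □

**Table 1. Expected payoff of a local bidder in Example 1**

| Policy | Expected payoff | Share of perfect-information payoff |
|---|---|---|
| Truthful bidding | $7/48$ | 70% |
| Best bid on her own item, distributions known | $41/256$ | about 77% |
| Policy of Theorem 2 | $5/24-O(K^{-2})$ | tends to 100% |

## 4. Equilibrium Payments in Large Markets

We now let many bidders act strategically. In this section, discounts and surcharges are computed from the submitted bids.

### 4.1. General valuations

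Bidders have independent private types and values at most $L$. Each bid depends only on the bidder's type and private randomization. Bidders in a set $I\subseteq N$ are strategic, and any others follow fixed strategies. A profile is an *$\varepsilon$-equilibrium* if no bidder in $I$ can raise her ex ante expected payoff by more than $\varepsilon$. Define
$$\Sigma=\sum_{i\in I}\sigma_i,\qquad \Delta=\sum_{j\in N}d_j,\qquad X=\sum_{j:\,S_j\ne M}(b_j(S_j)-L)^+.$$
The term $X$ counts only winning bids on proper bundles that exceed the highest possible value. It is zero if bids on proper bundles are at most $L$, whatever the global bids are.

**Theorem 3.** *In any MRC auction with independent types and values at most $L$, every $\varepsilon$-equilibrium satisfies*
$$\mathbb E\min\{\Sigma,\Delta\}\le 6L\sqrt{n\ln n}+16L+2n\varepsilon+9\,\mathbb E X.\tag{4}$$
*It suffices to impose the equilibrium condition on deviations that replace $b_i(M)$ by $\max\{b_i(M),y\}$, for constants $y$ that are integer multiples of $L$.*

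When $I=N$, the quantities $\Sigma$ and $\Delta$ are the $\ell_1$ distances from the payment vector to the VCG payments and to the winning bids. Thus, in an exact equilibrium with $X=0$, the expected distance per bidder to the nearer of these two vectors is $O(L\sqrt{\log n/n})$. The first alternative occurs, for example, under truthful bidding with additive valuations. If instead the core forces surcharges of order $n$ with high probability, then with high probability the average discount vanishes.

### 4.2. The regional structure

Since bids are endogenous, Theorem 3 does not say which alternative occurs. We now determine this for the regional structure.

Regional bidders follow the truthful default and bid $c_k$ on their pair. Local bidder $i$ chooses a bid $x_i\le v_i$ on her item and a bid $y_i$ on $M$, as in the two-bid policies of NPX. All other bids are zero. The bid $x_i$ comes from a finite subset of $[0,1]$ that contains all multiples of $1/K$ in that interval. The bid $y_i$ comes from a finite subset of $[0,2K]$ that contains all even integers in that interval. These grids may be arbitrarily fine.

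Let $\alpha=3-2\sqrt2$. Suppose first that a region is sold separately and its local bidders bid only on their items. Their equilibrium bid under the nearest-VCG rule is $(v_i-\alpha)^+$ (Goeree and Lien 2016), and they win with probability $2\alpha\approx0.34$. Under pay-as-bid pricing, their equilibrium bid is $(v_i-\alpha)^+/2$ (see Appendix A.6).

**Theorem 4.** *Under any MRC rule, the regional game has an equilibrium. There is an absolute constant $C_0$ such that, in every equilibrium:*

*(a) a global bid wins with probability at most $C_0/\sqrt K$;*

*(b) the total discount satisfies $\mathbb E\Delta\le C_0\sqrt{K\ln K}$;*

*(c) the local bids approach the pay-as-bid equilibrium:*
$$\frac1{2K}\sum_{i}\mathbb E\Big[\big(x_i-\tfrac12(v_i-\alpha)^+\big)^2\Big]\le C_0\sqrt{\frac{\ln K}{K}}.$$

*In particular, the expected fraction of regions won by local bidders tends to $\alpha$.*

No bidder values anything outside her region, and under truthful bidding the merged nearest-VCG auction gives the same outcome as $K$ separate auctions. In equilibrium, bids that almost never win tie the regions together and reduce the local bidders' share of regions from $2\alpha$ to $\alpha$. The efficient share is $1/2$.

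## 5. Concluding Remarks

In an MRC auction, a bidder can approach her perfect-information payoff whenever she can predict the winning total to within a small fraction of her rivals' total discount. When many bidders have this option, surcharges and discounts cannot both remain large. These conclusions follow from revenue minimization itself, so no choice of reference point within the minimum-revenue core avoids them.

The results require that a small bidder be allowed to place a large losing bid. They therefore give a reason to combine minimum-revenue pricing with deposits or eligibility limits, and to clear unrelated markets separately.

Our equilibrium analysis does not cover correlated types. Theorem 4 also relies on truthful regional bidders and the two-bid language. Determining which alternative of Theorem 3 prevails in other markets remains open.

## References

Ausubel LM, Baranov O (2020) Core-selecting auctions with incomplete information. *International Journal of Game Theory* 49(1):251–273.

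Azevedo EM, Budish E (2019) Strategy-proofness in the large. *Review of Economic Studies* 86(1):81–116.

Beck M, Ott M (2013) Incentives for overbidding in minimum-revenue core-selecting auctions. Working paper.

Bernheim BD, Whinston MD (1986) Menu auctions, resource allocation, and economic influence. *Quarterly Journal of Economics* 101(1):1–31.

Bosshard V, Seuken S (2021) The cost of simple bidding in combinatorial auctions. *Proceedings of the 22nd ACM Conference on Economics and Computation*. Full version: arXiv:2011.12237.

Day R, Cramton P (2012) Quadratic core-selecting payment rules for combinatorial auctions. *Operations Research* 60(3):588–603.

Day R, Milgrom P (2008) Core-selecting package auctions. *International Journal of Game Theory* 36(3–4):393–407.

Day R, Raghavan S (2007) Fair payments for efficient allocations in public sector combinatorial auctions. *Management Science* 53(9):1389–1406.

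Goeree JK, Lien Y (2016) On the impossibility of core-selecting auctions. *Theoretical Economics* 11(1):41–52.

Janssen M, Karamychev V (2016) Spiteful bidding and gaming in combinatorial clock auctions. *Games and Economic Behavior* 100:186–207.

Kasberger B, Schlag KH (2024) Robust bidding in first-price auctions: How to bid without knowing what others are doing. *Management Science* 70(7):4219–4235.

McDiarmid C (1989) On the method of bounded differences. *Surveys in Combinatorics*, 148–188 (Cambridge University Press).

Milgrom P, Weber R (1985) Distributional strategies for games with incomplete information. *Mathematics of Operations Research* 10(4):619–632.

Nguyen V, Pekeč S, Xu C. Beyond truthful reporting: Robust strategies for worst-case payoff maximization in large markets. Working paper, Duke University.

## Appendix A: Proofs

We use three standard results.

- **Bounded differences (McDiarmid 1989).** If changing any one of $r$ independent arguments changes $f$ by at most $L$, then each of $\Pr(f\ge\mathbb Ef+a)$ and $\Pr(f\le\mathbb Ef-a)$ is at most $\exp(-2a^2/(rL^2))$ for $a>0$.
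- **Anticoncentration.** By the Berry–Esseen theorem, a sum of independent $[0,2]$-valued variables with total variance $V$ lies in any fixed interval of length 4 with probability $O(V^{-1/2})$.
- **Existence (Milgrom and Weber 1985).** A Bayesian game with finitely many players and actions, independent real-valued types, and bounded measurable payoffs has a mixed equilibrium.

### A.1. Theorem 1 and Corollary 1

Write $b=(v_1,b_{-1})$, $b'=(b_1^{t,y},b_{-1})$, and $\pi=\pi_1^{VCG}=W-W_{-1}$.

**Lemma 1.** *Under the assumptions of Theorem 1, let $d'$ be the discount vector selected at $b'$, and let $u=d'+te_1$. Then bidder 1's payoff is $u_1$, revenue is $W-u(N)$, and $u$ maximizes the sum of coordinates over*
$$P=\{z\in\mathcal C(b): z_1\ge t,\ z(N\setminus1)\le W-y\}.$$

*Proof of Lemma 1.* The bid $b_1^{t,y}(S)$ is the largest of $v_1(S)-t$, zero, and, if $S=M$, $y-t$. Maximizing each term separately over allocations gives, for $B\ni1$,
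$$w_{b'}(B)=\max\{w_b(B)-t,\ w_b(B\setminus1),\ y-t\}.$$
For $B\not\ni1$ we have $w_{b'}(B)=w_b(B)$. Since $t\le\pi$ and $y<W$, it follows that $w_{b'}(N)=W-t$.

We now write out the condition $z-te_1\in\mathcal C(b')$. Non-negativity says that $z\ge0$ and $z_1\ge t$. For $C\ni1$, constraint (1) becomes $z(C)\le W-w_b(N\setminus C)$. For $C\not\ni1$, it becomes the three inequalities
$$z(C)\le W-w_b(N\setminus C),\qquad z(C)+t\le W-w_b(N\setminus(C\cup1)),\qquad z(C)\le W-y.$$
The second follows from $z_1\ge t$ and the constraint for $C\cup1$. The third is strongest at $C=N\setminus1$. Hence $\mathcal C(b')+te_1=P$, and $u$ maximizes the sum of coordinates over $P$. Revenue is $W-t-d'(N)=W-u(N)$.

Let $S$ be bidder 1's bundle at $b'$. If $S=M$, her bid is not $y-t$, because the allocation is worth $W-t>y-t$. If $t>0$, her bid on $S$ is not zero, because $W-t>W_{-1}$. If $t=0$, then $v_1(S)-t\ge0$. In all cases $b_1^{t,y}(S)=v_1(S)-t$, so her payoff is $t+d'_1=u_1$. □

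**Lemma 2.** *If $z\in\mathcal C(b)$ and $z(N\setminus1)\ge W-y$, then $u_1\ge z_1$.*

*Proof of Lemma 2.* If $z_1<t$, the claim follows from $u_1\ge t$. Otherwise, lower the rivals' coordinates of $z$ until they sum to $W-y$. The resulting vector is in $P$. Therefore
$$u_1+(W-y)\ \ge\ u(N)\ \ge\ z_1+(W-y).\qquad\square$$

*Proof of Theorem 1.* Lemma 1 gives $u_1\ge t$. Since $u_1\le\pi$ and $u(N\setminus1)\le W-y$, it also gives part (c).

For part (a), note that $\pi e_1\in\mathcal C(b)$, because $w_b(N\setminus C)\le W_{-1}$ whenever $1\in C$. Let $\lambda=(W-y)/\Delta_{-1}\in(0,1]$. By convexity,
$$z=\lambda d+(1-\lambda)\pi e_1\in\mathcal C(b).$$
This vector satisfies $z(N\setminus1)=W-y$ and $z_1=\pi-\lambda\sigma_1$. Lemma 2 gives the claim.

For part (b), let $z_1=d_1+\sigma_1=\pi$ and $z_j=(d_j-\sigma_1)^+$ for $j\ne1$. We check (1) for each $C$.

- If $1\notin C$, then $z(C)\le d(C)$.
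- If $1\in C$ and some $j\in C\setminus1$ has $d_j\ge\sigma_1$, the decrease in coordinate $j$ offsets the increase in coordinate 1. Again $z(C)\le d(C)$.
- Otherwise $z(C)=\pi\le W-w_b(N\setminus C)$.

Thus $z\in\mathcal C(b)$ and $z(N\setminus1)=D$, so Lemma 2 gives $u_1=\pi$.

Finally, suppose that $R+k\bar v\le y<W$. Then $k\ge1$, and only winners have positive discounts. Since $\pi\le\bar v$,
$$D\ge\Delta_{-1}-k\sigma_1=W-R-d_1-k\sigma_1\ge W-R-k\pi\ge W-y.\qquad\square$$

Corollary 1 follows by applying part (a) at each $b_{-1}\in U_{-1}$, with $\sigma_1=\pi_1^{VCG}-\pi_1^{TR}$.

### A.2. Proposition 1

Suppose that bidder 1 wins item 0 and every local rival wins her own item. The core requires bidder 1 and each local rival to pay at least $g$ together. Hence
$$R\ge kg-(k-1)p_1.\tag{5}$$

In both uncertainty sets we have $1\le z\le g<z+1$. Under truthful bidding, $W=1+kz$ and $\pi_1^{VCG}=1+z-g$. Charging bidder 1 the amount 1 and each local rival $g-1$ satisfies (2). By (5) and $p_1\le1$, this is the unique minimum-revenue outcome. Thus $\sigma_1=1+z-g$ and $\Delta_{-1}=k\sigma_1$.

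For $y$ close to $\underline W$, Theorem 1(a) applies throughout either set and bounds regret by $(W-y)/k$. This tends to $z-1$ in part (a) and to zero in part (b). It remains to prove the lower bounds. Fix a bid $b_1$ and let $\beta=b_1(\{0\})$.

(a) First take $z=1$, where $\pi_1^{VCG}=1-\theta$. If bidder 1 does not receive item 0, her payoff is at most zero. If she receives it with $r\ge1$ other items, she pays at least $r+\theta>1$. In either case her regret is at least $1-\theta\ge\theta$. We may therefore assume that she wins exactly $\{0\}$. Writing $w^0$ for the coalition values at this profile, we have $w^0(N)=k+\beta$ and $w^0(N\setminus1)=k+\theta$. In particular, $\beta\ge\theta$.

Now take $z=1+\theta$. Each allocation gains $\theta$ for every local rival that it serves. Hence every local rival wins her item, and bidder 1 wins item 0. Give each local rival the discount $\theta$ and bidder 1 the discount $\beta-\theta$. Revenue is then $k+\theta$, and for every $B$,
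$$w_b(B)-d(B)\le w^0(B)-(\beta-\theta)\mathbb 1_{1\in B}\le k+\theta.$$
By (2) this outcome is in the core, so minimum revenue is at most $k+\theta$. Inequality (5) now gives $p_1\ge\theta$. Since $\pi_1^{VCG}=1$, her regret is at least $\theta$.

(b) Suppose that $\beta<1/2$ and take $g=5/2$. An allocation giving her item 0 is worth at most $\max\{2k+\beta,2k-1\}$, while her rivals alone achieve $2k+1/2$. She does not receive item 0, and her regret is at least $\pi_1^{VCG}=1/2$.

Suppose instead that $\beta\ge1/2$ and take $g=2$. She wins item 0 and the local rivals win their items. Give her no discount and each local rival the discount $\beta$. Revenue is $2+(k-1)(2-\beta)$. Net of these discounts, no allocation offers more, since each local rival offers $2-\beta\ge1$ and $b_1\le v_1$. Hence (2) holds, and (5) gives $p_1\ge\beta$ in every minimum-revenue outcome. Since $\pi_1^{VCG}=1$, her regret is at least $1/2$. □

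### A.3. Theorem 2

Let $a=L\sqrt{3n\ln n}$. The difference $W'-W_{-1}$ has mean zero. It is a function of $2(n-1)$ independent bids, each of which changes it by at most $L$. Hence $\Pr(|W'-W_{-1}|\ge a)\le2n^{-3}$.

Outside this event, $W_{-1}\le W\le W_{-1}+L$ gives $0<W-y\le\omega$. By Theorem 1 the payoff is non-negative, which proves part (a) when $\Delta_{-1}<\omega$. When $\Delta_{-1}\ge\omega$, part (a) follows from Theorem 1(a) and $\sigma_1\le\pi_1^{VCG}$. Part (b) follows from Theorem 1(b).

Bidder 1 never bids more than $nL$, so her regret is always at most $(n+1)L\le2nL$. This proves the last claim. □

### A.4. Example 1

Without global bids, coalition values add across regions. The core is then a product of regional cores, and revenue is minimized region by region.

If the local bidders of region $k$ bid $x_i$ and $x_{i'}$ and win, their VCG payments are $(c_k-x_{i'})^+$ and $(c_k-x_i)^+$. The core requires them to pay $c_k$ in total. The shortfall of the VCG payments is
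$$\tau_k=\big(\min\{x_i,\ x_{i'},\ c_k,\ x_i+x_{i'}-c_k\}\big)^+.\tag{6}$$
This expression is zero when they lose. As a function of $c_k$, it is a trapezoid of area $x_ix_{i'}$. Its expectation over $c_k$ is therefore $x_ix_{i'}/2$.

The nearest-VCG rule splits the shortfall equally. Against a truthful partner, a local bidder with value $v$ and bid $x\le1$ thus earns
$$\frac{v(x+1/2)}2-\frac{x^2}4-\frac x8.$$
Bidding above value does not help, and the maximizer is $(v-1/4)^+$. Averaging over $v$ gives $7/48$ for truthful bidding and $41/256$ for the maximizer. Her expected VCG payoff is $\mathbb E[(v_i+v_{i'})^2-v_{i'}^2]/4=5/24$.

Under truthful bidding, a regional bidder with $c_k-v_i-v_{i'}\ge3/2$ receives a discount of at least $3/2$. This happens independently across regions with a fixed positive probability, and $\sigma_1\le1$. Hence $D=\Omega(K)$ except with probability $e^{-\Omega(K)}$. Theorem 2 with $L=2$ gives expected regret $O(K^{-2})$. By Theorem 1(c), with high probability revenue rises from at most $W-D$ to at least $W-\omega-1$.

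### A.5. Theorem 3

Let $\widetilde W$ be the optimal total when every bid is truncated at $L$. Then $0\le\widetilde W\le\min\{W,nL\}$, and any one bidder changes $\widetilde W$ by at most $L$. Let $a=L\sqrt{n\ln n}$, and let $y$ be the largest integer multiple of $L$ not exceeding $\mathbb E\widetilde W-a$. By the bounded differences inequality, $\Pr(\widetilde W\le y)\le n^{-2}$. Consequently, $s=(\widetilde W-y)^+$ satisfies
$$\mathbb Es=\mathbb E\widetilde W-y+\mathbb E(y-\widetilde W)^+\le a+L+L/n\le a+\tfrac32L.\tag{7}$$

For $i\in I$, let $g_i$ be her realized gain when she alone replaces $b_i(M)$ by $\max\{b_i(M),y\}$. Let $G=\sum_{i\in I}g_i$, so that $\mathbb EG\le n\varepsilon$. Set $H=2s+3X+L$. We claim that, for every realization,
$$\min\{\Sigma,\Delta\}\le 2G+3H+(2n^2+3n)L\,\mathbb 1_{W\le y}.\tag{8}$$
When $W>y$, no such deviation changes the set of optimal allocations, so none changes the selected allocation. There are three cases.

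1. *$W\le y$.* A deviator pays at most $y\le nL$, and her original payoff is at most $L$. Hence $G\ge-n(n+1)L$. Since $\Delta\le W\le nL$, inequality (8) holds.

2. *$W>y$ and one bidder receives $M$.* The losers have zero VCG discounts, and revenue minimization gives the sole winner her VCG discount. Thus $\Sigma=0$. The deviation does not change the winner's bid, and a deviating loser still earns zero. Hence $G=0$ and (8) holds.

3. *$W>y$ and no bidder receives $M$.* Truncating the winning bids shows that $W\le\widetilde W+X$, so $W-y\le s+X$. Also $d_i\le b_i(S_i)\le L+X$. Since the allocation is unchanged, $g_i$ is the change in bidder $i$'s discount.

   If $\Delta\ge H$, then $\Delta-d_i\ge2(W-y)$ for every $i$. Apply Theorem 1(a) to bidder $i$, with $t=0$ and with $b_i$ in place of the valuation. Her discount rises by at least $\sigma_i/2$. Summing over $I$ gives $\Sigma\le2G$.

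   If $\Delta<H$, we use $g_i\ge-d_i$, which holds because discounts are non-negative. Then $G\ge-\Delta$, and so $\Delta\le2G+3\Delta\le2G+3H$.

This proves (8). Taking expectations and using (7) and $\Pr(W\le y)\le n^{-2}$, we obtain
$$\mathbb E\min\{\Sigma,\Delta\}\le2n\varepsilon+6a+12L+9\,\mathbb EX+(2+3/n)L,$$
which implies (4). □

### A.6. Theorem 4

For existence, let every type choose from the full grids, and interpret a choice $x_i>v_i$ as a bid of zero. This is a game with finite action sets, independent types, and bounded payoffs, so it has an equilibrium.

Fix any equilibrium. All implied constants below are absolute. By enlarging $C_0$, we may assume that $K$ is large. Define
$$Z=\sum_{k}\max\{x_i+x_{i'},c_k\},\qquad Y=\max_i y_i,\qquad B=\{Z\le Y+2\}.$$
Then $W=\max\{Z,Y\}\le2K$, and a global bid wins exactly when $Y>Z$.

*Step 1: $\Pr(B)=O(K^{-1/2})$.* Condition on all local values and bids. This fixes $Y$ and leaves the summands of $Z$ independent. Except with probability $e^{-\Omega(K)}$, at least $K/4$ regions have $v_i+v_{i'}\le1$. In each such region, $\max\{1,c_k\}$ is a 1-Lipschitz function of the summand. The summand therefore has variance at least $\operatorname{Var}(\max\{1,c_k\})>0$. Anticoncentration gives
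$$\Pr(|Z-Y|\le2)=O(K^{-1/2}).\tag{9}$$

Let $\bar y$ be the largest global bid submitted with positive probability. Among the bidders who submit it with positive probability, let $j$ be the one favored by tie-breaking. Let $Z^0$ be the value of $Z$ with $x_j$ replaced by zero, so that $Z^0\le Z\le Z^0+1$. The event
$$F=\Big\{Z^0<\bar y-1,\ \sum_kc_k\ge K/2\Big\}$$
is independent of bidder $j$'s type and action. If she bids $\bar y$ and $F$ occurs, she wins $M$ and pays at least $\sum_kc_k\ge K/2$.

Conditional on bidding $\bar y$, her expected payoff is non-negative, since she could submit zero bids instead. Her value is at most 1, so $\Pr(F)\le2/K$. The event $Z<Y-2$ implies $Z^0<\bar y-1$, and $\Pr(\sum_kc_k<K/2)=e^{-\Omega(K)}$. Hence $\Pr(Z<Y-2)=O(1/K)$. Together with (9), this proves Step 1 and part (a).

*Step 2: comparison with pay-as-bid.* Let $m_i=\mathbb Ex_i\le1/2$. The pay-as-bid payoff of local bidder $i$ within her region is
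$$h_i(v,x)=(v-x)\Pr(x+x_{i'}>c_k)=\tfrac12(v-x)(x+m_{i'}).$$
At $v=v_i$, it is maximized over $x\ge0$ by $x_i^*=(v_i-m_{i'})^+/2$. Its second derivative in $x$ is $-1$, so
$$h_i(v_i,x_i^*)-h_i(v_i,x_i)\ge\tfrac12(x_i-x_i^*)^2.$$

Let $\hat d_i=d_i\mathbb 1_{B^c}$. Outside $B$, her payoff is $(v_i-x_i)\mathbb 1_{x_i+x_{i'}>c_k}+d_i$ almost surely. On $B$ it is at most 1. Her equilibrium payoff is thus at most
$$\mathbb Eh_i(v_i,x_i)+\mathbb E\hat d_i+\Pr(B).$$

Suppose that she instead bids $x_i^*$, rounded down to a multiple of $1/K$, and sets $y_i=0$. Her payoff is then never negative. The change lowers $Z$ by at most 1 and does not raise $Y$, so no global bid wins outside $B$. She pays at most her bid, and $h_i(v,\cdot)$ is 1-Lipschitz on $[0,v]$. The deviation therefore earns at least $\mathbb Eh_i(v_i,x_i^*)-1/K-\Pr(B)$. Writing $r_i=(\mathbb E(x_i-x_i^*)^2)^{1/2}$, the equilibrium condition gives
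$$r_i^2\le2\,\mathbb E\hat d_i+O(K^{-1/2}).\tag{10}$$

*Step 3: surcharges are of order $K$.* Let $\phi(m)=(1-m)^2/4$. Then $\mathbb Ex_i^*=\phi(m_{i'})\ge1/16$. Since $\hat d_i\le x_i$, inequality (10) and Jensen's inequality give
$$(\phi(m_{i'})-m_i)^2\le2m_i+O(K^{-1/2}).$$
For large $K$, this forces $m_i\ge\kappa:=10^{-3}$ for every local bidder.

Outside $B$, removing one local bidder does not make a global bid win. The VCG payments of local bidders are therefore those of Appendix A.4, and the core still requires two winning local bidders to pay at least $c_k$. Taking $I$ to be the set of local bidders, we obtain $\Sigma\ge\sum_k\tau_k$ outside $B$, with $\tau_k$ given by (6).

The variables $\tau_k$ are independent, lie in $[0,1]$, and have means $m_im_{i'}/2\ge\kappa^2/2$. Thus $\Sigma\ge\kappa^2K/4$ except with probability $O(K^{-1/2})$. Since $\Delta\le2K$,
$$\mathbb E\Delta\le\frac8{\kappa^2}\,\mathbb E\min\{\Sigma,\Delta\}+O(\sqrt K).$$
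Now apply Theorem 3 with $n=3K$, $L=2$, $\varepsilon=0$, and $X=0$. The number $y$ in its proof is an even integer at most $2K$. The deviation used there is consequently available on the grid, or is no change at all if $y<0$. This proves part (b).

*Step 4: convergence of bids.* By (10) and part (b), $\sum_ir_i^2=O(\sqrt{K\ln K})$. On $[0,1]$, the map $\phi$ is $\tfrac12$-Lipschitz and has the fixed point $\alpha$. This identifies $(v-\alpha)^+/2$ as the unique pay-as-bid equilibrium bid in a separate region. It also gives
$$|m_i-\alpha|\le r_i+\tfrac12|m_{i'}-\alpha|.$$
Adding the same inequality for $i'$ yields
$$|m_i-\alpha|+|m_{i'}-\alpha|\le2(r_i+r_{i'}).\tag{11}$$
By the triangle inequality,
$$\Big(\mathbb E\big(x_i-\tfrac12(v_i-\alpha)^+\big)^2\Big)^{1/2}\le r_i+\tfrac12|m_{i'}-\alpha|\le2r_i+r_{i'}.$$
Squaring and summing proves part (c). Finally, the local bidders win region $k$ with probability $(m_i+m_{i'})/2+O(\Pr(B))$. By (11), the average of these probabilities tends to $\alpha$. □
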